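# Tight Bounds For Differentially Private Top-$k$ With Bounded Contributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smallest error with which an $(\varepsilon,\delta)$-differentially private algorithm can list the $k$ highest-count items out of $d$ when each user contributes to at most $\Delta$ items. In the worst case over datasets of every size, our bounds match up to absolute constants for all $k,\Delta,d$, all $\varepsilon\le1$, and all $0\le\delta\le\varepsilon^2/10^4$. For example, if $\varepsilon$ is fixed, $k=\Delta\le\ln(1/\delta)$, and $d\ge1/\delta$, the optimal error is $(1+o(1))\ln(1/\delta)\ln(k)/\varepsilon$ as $k\to\infty$. We also exhibit parameters at which, on datasets with at most $1/\delta$ users, every algorithm that reads only item counts pays this factor $\ln k$, while an inefficient algorithm that reads the users' item sets avoids it.

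## 1 Introduction

A top-$k$ algorithm receives a set of items from each user and lists the $k$ most popular items in order. Under differential privacy (DP) the list can only be approximate. Gillenwater, Joseph, Muñoz Medina, and Ribero [GJMR22] score a list by the largest amount by which its $i$-th item falls short of the true $i$-th count. Their $\varepsilon$-DP mechanism, Joint, keeps this *signed maximum error* to $O(k\ln(d)/\varepsilon)$ even when one user can contribute to all $d$ items.

They observe that Laplace noise does better when each user contributes to a single item, and they leave open what should be done for a contribution bound $\Delta$ between $1$ and $d$. We answer this question for worst-case error, under both pure and approximate DP.

### 1.1 Our Contributions

Throughout, $d\ge2$, $1\le k,\Delta\le d$, $0<\varepsilon\le1$, and $0\le\delta\le\varepsilon^2/10^4$. Define
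$$L=\ln\frac1\delta,\quad r=\min(k,\Delta),\quad \sigma=\min(r,L),\quad D=\ln\frac{ed}r,\quad x=\sigma\min\Big(1,\frac DL\Big),$$
$$\Phi=\sqrt{r\sigma}\,\ln\frac{e\Delta}{r}+L\ln(1+x).$$
For $\delta=0$ we take limits: $\sigma=r$, $x=0$, and $L\ln(1+x)=rD$.

**Theorem 1.1** (Informal version of Theorem 4.6). *Over datasets of unrestricted size, the optimal signed maximum error and the optimal $\ell_\infty$ error of $(\varepsilon,\delta)$-DP top-$k$ are $\Theta(\Phi/\varepsilon)$.*

The first term of $\Phi$ is the cost of composing $r$ selections from only $\Delta$ items. The rest of the domain enters through the second term, which has three regimes. For $r\le L$ they are as follows.

| Size of $D=\ln(ed/r)$ | Order of the second term |
|---|---|
| $D\le L/r$ | $rD$, as under pure DP |
| $L/r\le D\le L$ | $L\ln(2rD/L)$, doubly logarithmic in $d$ |
| $D\ge L$ | $L\ln(2r)$ |

For fixed $\varepsilon$ and $k\le\Delta$, we also find the leading constant. If $x\to\infty$ and the first term is of lower order than the second, the optimal error is $(1+o(1))L\ln(x)/\varepsilon$.

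Joint and all the baselines in [GJMR22] read a dataset only through its item counts. We show that this loses nothing when the number of users $n$ is unrestricted. In the customary regime $n\le1/\delta$, however, it can lose an unbounded factor.

**Theorem 1.2** (Informal version of Corollary 5.3). *Let $\varepsilon=1$, $\Delta=k$, $L\ge k\ln^2k$, and $d=\lfloor\delta^{-1/2}\rfloor$. On datasets with at most $1/\delta$ users, every mechanism that reads only counts has worst-case error at least $(1-o(1))L\ln k$ as $k\to\infty$. Another mechanism has error $O(L)$.*

Our results concern accuracy. We make no claims about running time.

### 1.2 Related Work

Without a contribution bound, peeling has error $O(\sqrt{kL}\ln(d)/\varepsilon)$ [DR19]. Steinke and Ullman [SU17], following Bafna and Ullman [BU17], prove a lower bound of order $\sqrt k\ln d$ for $k\ll d$. Wu and Zhang [WZ24] speed up Joint while retaining its accuracy guarantee.

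With a contribution bound, Gaussian noise gives error $O(\sqrt{\Delta L\ln d}/\varepsilon)$. Cohen et al. [CLNSS23, Theorem 6], extending the choosing mechanism [BNS13], select one item with error $O(\ln(\Delta/\delta)/\varepsilon)$, and their algorithm can be peeled. At $k=\Delta\le L$ and $d\approx1/\delta$, the best of these bounds is $O(L\sqrt k/\varepsilon)$, while standard packing [HT10] gives $\Omega(L/\varepsilon)$. Theorem 1.1 places the answer at $\Theta(L\ln(2k)/\varepsilon)$. Durfee and Rogers [DR19] and Dick, Joseph, and Raman [DJR26] also use contribution bounds, but over unknown domains and with algorithms that may return fewer than $k$ items.

Our noise is a variant of the bounded noise of Dagan and Kur [DK22]. They show that independent, unimodal, bounded noise is suboptimal for $\Delta$ queries once $L\gg\Delta/\ln^2\Delta$. Other mechanisms overcome this barrier when there are only $\Delta$ queries [GKM21, CLNSS23]. Our lower bound shows that, on a large domain, the same threshold applies to every top-$\Delta$ mechanism.

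We borrow several other ideas. Lemma 3.1 is in the spirit of the reduction to oblivious mechanisms in [BDKT12], and Lemma 3.4 adapts the tracing argument of [SU17]. Lemma 4.1 is a Rényi moment bound [M17]. The reweighting in Lemma 4.3 uses the $\ell_\infty$ exponential mechanism [SU16] where [CLNSS23] use private repetition. Lemma 4.4 uses thresholding as in [KKMN09, DR19]. Finally, Liu et al. [LSYKR20] separate count-based from general mechanisms for distribution learning. Their mechanisms rely on i.i.d. data, while ours handles worst-case data.

## 2 Preliminaries

**Notation.** We write $[d]=\{1,\dots,d\}$ and $u_+=\max(u,0)$. Implicit constants are absolute. The constant $C_\gamma$ depends only on $\gamma$ and may change between uses.

**Definition 2.1.** A dataset is a finite multiset of *users*, each a subset of $[d]$ of size at most $\Delta$. The count $c_j$ is the number of users holding item $j$, and $c_{(1)}\ge\dots\ge c_{(d)}$ are the sorted counts. A sequence $(s_1,\dots,s_k)$ of distinct items has

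1. $\ell_\infty$ error $\max_i|c_{(i)}-c_{s_i}|$,
2. signed maximum error $\max_i(c_{(i)}-c_{s_i})$, and
3. $k$-relative error $\max_i(c_{(k)}-c_{s_i})$.

Each error in this list is at least the next. If we sort a set of items by estimates that are within $\rho$ of their counts, then the count of the $i$-th item is within $2\rho$ of the $i$-th largest count in the set.

**Definition 2.2.** Distributions $P,P'$ are *$(\varepsilon,\delta)$-close* if $P(E)\le e^\varepsilon P'(E)+\delta$ for every event $E$, and vice versa. A mechanism is *$(\varepsilon,\delta)$-DP* if its output distributions are $(\varepsilon,\delta)$-close on *neighbors*, that is, datasets differing by the addition of one user. It is *count-based* if its output distribution depends only on $c$.

For a given error function, $\alpha^*$ is the least $\alpha$ such that some $(\varepsilon,\delta)$-DP mechanism has error at most $\alpha$ with probability at least $0.99$ on every dataset.

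We use basic composition and group privacy [DR14]. The latter says that, for datasets $X,X'$ at distance $m\le t/\varepsilon$,
$$\Pr[M(X)\in E]\le e^t\big(\Pr[M(X')\in E]+m\delta\big).\tag{1}$$
Our assumptions give $L>9$ and $\delta/\varepsilon\le e^{-L/2}/100$. Hence $e^tm\delta\le0.005$ whenever $t\le L/4$.

**Lemma 2.3** ([MT07]). *Given $K$ outputs and a utility of sensitivity $b$, the exponential mechanism is $\varepsilon$-DP. With probability at least $1-e^{-t}$, its utility is within $2b(\ln K+t)/\varepsilon$ of the optimum.*

## 3 Lower Bounds for Top-$k$

### 3.1 Reducing to Counts

**Lemma 3.1.** *For each error in Definition 2.1, a count-based mechanism attains $\alpha^*$.*

*Proof.* Let $M$ attain $\alpha^*$ and fix an integer $N$. Given $c$, build a random dataset as follows. For every $y\subseteq[d]$ with $2\le|y|\le\Delta$, include $N_y$ copies of $y$, where the $N_y$ are independent and uniform on $\{0,\dots,N-1\}$. Then add single-item users until each item $j$ has count $c_j+N2^d$. Let $M_N(c)$ be the output of $M$ on this dataset. A common shift of the counts changes none of the errors, so $M_N$ is as accurate as $M$.

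Suppose $c'$ is obtained from $c$ by adding a user $y$. If $|y|=1$, the same random choices give neighboring datasets. If $|y|\ge2$, couple $N'_y=N_y+1\bmod N$ and keep the other choices. This gives neighbors except with probability $1/N$. Thus $M_N$ is $(\varepsilon,\delta+1/N)$-DP.

There are countably many inputs and finitely many outputs, so a subsequence of the $M_N$ converges on every input. Its limit is the required mechanism. ∎

It is now enough to study a weaker task.

**Definition 3.2.** An *$\alpha$-sound $q$-selector* is a count-based $(\varepsilon,\delta)$-DP mechanism that outputs $q$ distinct items and has the following property. Whenever at least $q$ counts exceed $\alpha$, with probability at least $0.99$ every output item has positive count.

For each $q\le k$, the first $q$ outputs of a count-based mechanism with signed maximum error $\alpha$ form such a selector.

### 3.2 A Ladder of Counts

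Our main hard instance places the items on equally spaced levels whose sizes grow doubly exponentially as the counts fall. Level $i$ has a quota $j_i$, and the quotas shrink geometrically. A sound selector must fill some quota. However, the same users can move $j_i$ items down a level together, and the next level has far more $j_i$-sets. Privacy then makes each quota unlikely to be filled.

The quotas are chosen so that every level has far fewer than $1/\delta$ subsets of the relevant size. This lets us reuse one group privacy inequality at every level.

**Lemma 3.3.** *Suppose an $\alpha$-sound $q$-selector exists with $q\le\Delta$. Let $\gamma\in(0,1]$, $\lambda=1+\gamma$, $\Lambda\ge4q$, and an integer $J\ge1$ satisfy*

- *(a) $(4+1/\gamma)\Lambda\le\ln(\varepsilon/\delta)$,*
- *(b) $J=1$ or $\lambda^J\le\gamma^2q$, and*
- *(c) $\Lambda\lambda^{J+1}\le\gamma^2q\ln(d/(8q))$.*

*Then $\alpha\ge J(\Lambda-4q)/\varepsilon$. Soundness is needed only on count vectors with entries at most $\Lambda q/\varepsilon$.*

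*Proof.* **The instance.** Define
$$y_i=\frac{\gamma q}{\lambda^{i+1}},\qquad j_i=\lceil y_i\rceil,\qquad n_0=4q,\qquad n_{i+1}=n_ie^{\Lambda/j_i}.$$
Then $1\le j_i\le q$ and $\sum_{i<J}(j_i-1)<\sum_{i\ge0}y_i=q$. Summing a geometric series gives
$$\ln(n_i/n_0)\le\Lambda\sum_{l<i}\frac1{y_l}\le\frac{\Lambda}{\gamma y_i}.$$
By (c), $n_J\le d/2$. Since $n_{i+1}\ge2n_i$, we get $\sum_{i\le J}n_i\le d$.

By (b), $J\le q$. For $1\le i<J$, (b) also gives $y_i\ge1/\gamma$, and hence $j_i\le\lambda y_i$. Using $n_0^j/j!\le e^{n_0}$, we obtain
$$\frac{n_i^{j_i}}{j_i!}\le e^{4q+(1+1/\gamma)\Lambda}\qquad(0\le i<J).\tag{2}$$

Independently place each item on level $i<J$ with probability $p_i=n_i/d$, and on level $J$ with the remaining probability $p_J\ge n_J/d$. Let $m=\lfloor(\Lambda-3q)/\varepsilon\rfloor$, and give the items on level $i$ count $m(J-i)$. Let $S$ be the selector's output, and let $N_i$ be the number of its items on level $i$.

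**Accuracy.** Suppose $\alpha<mJ$. By Chebyshev's inequality, level $0$ has at least $q$ items with probability at least $5/9$. So $S$ avoids level $J$ with probability at least $0.55$. In that event $N_i\ge j_i$ for some $i<J$. Therefore
$$\sum_{i<J}\mathbb E\binom{N_i}{j_i}\ge0.55.\tag{3}$$

**Privacy.** Fix $i<J$, write $j=j_i$, and fix a set $T$ of $j$ items. Since $j\le\Delta$, moving all of $T$ from level $i+1$ to level $i$ takes $m$ users. The levels of the other items are independent of those of $T$, so (1) gives
$$\Pr[T\subseteq S\mid T\text{ on level }i]\le e^{\Lambda-3q}\big(\Pr[T\subseteq S\mid T\text{ on level }i+1]+m\delta\big).$$
Multiplying by $p_i^j$ and summing over $T$ yields
$$\mathbb E\binom{N_i}{j}\le e^{\Lambda-3q}\left(\Big(\frac{p_i}{p_{i+1}}\Big)^j\,\mathbb E\binom{N_{i+1}}j+\frac{n_i^j}{j!}\,m\delta\right).$$
Here $(p_i/p_{i+1})^j\le e^{-\Lambda}$ and $\binom{N_{i+1}}j\le2^q$. By (2) and $J\le q$, the left side of (3) is at most
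$$q2^qe^{-3q}+qe^q\Lambda e^{(2+1/\gamma)\Lambda}\frac\delta\varepsilon\le2e^{-3}+e^{-2}e^{(4+1/\gamma)\Lambda}\frac\delta\varepsilon<0.24,$$
where the last step uses (a). This contradicts (3). Hence $\alpha\ge mJ\ge J(\Lambda-4q)/\varepsilon$. ∎

### 3.3 Overall Lower Bound

The first term of $\Phi$ comes from tracing one group of identical users.

**Lemma 3.4.** *Suppose $\Delta\ge40q$, and either $q=1$ or $q\ge1000$. Every $\alpha$-sound $q$-selector satisfies $\varepsilon\alpha=\Omega\big(\sqrt{q\min(q,L)}\,\ln(e\Delta/q)\big)$.*

Choosing parameters in the two lemmas gives the following bound. Appendix A proves both statements.

**Proposition 3.5.** *Suppose an $\alpha$-sound $q$-selector exists for every $q\le r$. Then:*

1. *$\varepsilon\alpha=\Omega(\Phi)$.*
2. *If $\delta>0$ and $\gamma\in(0,1)$, then $\varepsilon\alpha\ge(1-\gamma)\ln(\varepsilon/\delta)\ln x-C_\gamma L$. This part needs soundness only on count vectors with entries at most $L^2/\varepsilon$.*

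## 4 A Matching Mechanism for Top-$k$

For $k\ge\Delta$, we add suitable noise to every count and sort. In the main case, $k\le\Delta$, we proceed in three steps:

1. Sample a *reserve* of $O(k)$ items, $k$ of which have counts not far below $c_{(2k)}$.
2. Add the items whose counts are well above $c_{(2k)}$.
3. Sort these candidates by noisy counts.

### 4.1 Choosing the Noise

**Lemma 4.1.** *Let $w,w'$ be positive integrable functions on a measure space, with normalized densities $P,P'$. If $\theta\ge1$ and $g\ge\theta|\ln(w/w')|$, then $\mathbb E_P[(P/P')^\theta]\le(\mathbb E_P\cosh g)^2$.*

*Proof.* Put $z=\ln(w/w')$. The left side equals $\mathbb E_P[e^{\theta z}]\,(\mathbb E_Pe^{-z})^\theta$. By Jensen's inequality, this is at most $\mathbb E_P[e^{\theta z}]\,\mathbb E_P[e^{-\theta z}]$. The AM–GM inequality finishes the proof. ∎

These moments multiply over independent draws. By Markov's inequality, a moment bound of $e^b$ in both directions implies $(\varepsilon,e^{b-\theta\varepsilon})$-closeness.

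We next define a function whose tail mirrors the ladder. Given $\gamma\in(0,1/2]$ and $\eta>0$, let $a=1-\gamma$, $\ell=\max(1,\eta^{-1/2})$, $A=\max(1,\eta)$, and
$$h(u)=\begin{cases}(1+\ell-|u|)^2&|u|\le\ell,\\ \exp\big(-A(e^{a(|u|-\ell)}-1)\big)&|u|>\ell.\end{cases}$$
Let $g(u)$ be the Lipschitz constant of $\ln h$ on $[u-\gamma,u+\gamma]$. For $F\ge0$, define $v(F)=\ell+a^{-1}\ln(1+F/A)$, so that $h(v(F))=e^{-F}$. Appendix B proves the next two lemmas.

**Lemma 4.2.** *For some $c_\gamma>0$ and all $u$, $\;h(u)(\cosh g(u)-1)\le30e^{A-c_\gamma(|u|-\ell)_+}$.*

Call a random vector $Z$ *$(\varepsilon,\delta)$-noise for $\Delta$ changes* if it is exchangeable, and $Z$ and $Z+z$ are $(\varepsilon,\delta)$-close whenever $\|z\|_\infty\le1$ and $z$ has at most $\Delta$ nonzero entries.

**Lemma 4.3.** *The following hold for all $\varepsilon\le1$ and $\delta\le10^{-4}$.*

1. *There is $(\varepsilon,\delta)$-noise for $\Delta$ changes in $\mathbb R^d$ such that, for every $t>0$, $\|Z\|_\infty=O((\Phi+t)/\varepsilon)$ with probability at least $1-e^{-t}$. Here $\Phi$ is evaluated at $r=\Delta$.*
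2. *If $\delta>0$, there is $(\varepsilon,\delta)$-noise for $K$ changes in $\mathbb R^K$ that always satisfies $\|Z\|_\infty=O\big((\sqrt{K\min(K,L)}+L)/\varepsilon\big)$.*

We call the noise in part 2 *bounded noise*. Its error bound was obtained earlier in [CLNSS23, Theorem 4].

### 4.2 Completing a Reserve

Assume $d\ge2k$. A *$\beta$-reserve* is a set of at most $400k$ items, at least $k$ of which have count at least $c_{(2k)}-\beta$.

**Lemma 4.4.** *Let $k\le\Delta$, $\delta>0$, and $\varepsilon_2\le1$. Given a set $B$ of at most $400k$ items, a count-based $(\varepsilon_2,\delta/2)$-DP algorithm outputs a sequence with the following guarantee. If $B$ is a $\beta$-reserve, its $\ell_\infty$ error is at most $\beta+O((\sqrt{k\sigma}+L)/\varepsilon_2)$.*

*Proof.* Draw bounded $(\varepsilon_2/2,\delta/4)$-noise $Y\in\mathbb R$ and $Z\in\mathbb R^{402k}$, and let $\rho$ bound both. Release $\tau=c_{(2k)}+Y+\rho+1$, and let $H=\{j\notin B:c_j>\tau\}$. On the dataset and on each of its neighbors, $\tau\ge c_{(2k)}$, and so $|H|<2k$.

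Add distinct coordinates of $Z$ to the counts of the items in $B\cup H$. Keep all of $B$, and keep the items of $H$ whose noisy counts exceed $\tau+\rho$. Output the $k$ kept items with the largest noisy counts, in order. If fewer than $k$ are kept, pad the list in a fixed way.

**Privacy.** Fix neighbors with counts $c\le c'$, and a value $\tau$ possible under either. Then $H\subseteq H'$. By exchangeability, the following procedure has the same output distribution on either dataset. Assign coordinates of $Z$ to $B\cup H'$ in a fixed order, replace each count in $H'$ by its maximum with $\tau$, and continue as before. Indeed, an item with value $\tau$ never passes the threshold $\tau+\rho$. The two vectors of values differ by at most $1$ in each coordinate, so this step is $(\varepsilon_2/2,\delta/4)$-close. Composing with the release of $\tau$ gives the claim.

**Accuracy.** Fix $i\le k$. If $c_{(i)}>\tau+2\rho$, the true top $i$ items are all kept. Otherwise $c_{(i)}\le c_{(2k)}+4\rho+1$, so $B$ has $k$ items of count at least $c_{(i)}-\beta-4\rho-1$. Sorting adds at most $2\rho$ to the error. ∎

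### 4.3 Sampling a Reserve

We sample items with weights that fall exponentially until they reach $k/\Delta$, and then follow $h$.

**Lemma 4.5.** *Let $k\le\Delta$, $d\ge2k$, $x\ge1$, and $\gamma\in(0,1/2]$. A count-based $((1-\gamma/2)\varepsilon,\delta/2)$-DP algorithm outputs at most $400k$ items that form a $\beta$-reserve with probability at least $0.99$, where*
$$\varepsilon\beta\le\frac{1+\gamma}{(1-\gamma)^2}\,L\ln x+C_\gamma\Big(L+\sqrt{k\sigma}\,\ln\frac{e\Delta}k\Big).$$

*Proof.* Draw one-dimensional bounded $(\gamma\varepsilon/2,\delta/4)$-noise $Y$ with $|Y|\le\rho$, and release $\tau=c_{(2k)}+Y-\rho-1$. Use $h$ with $\eta=\gamma L/(36000k)$, and set
$$\theta=\frac{(1+\gamma)L+3}{(1-\gamma)\varepsilon}+\frac1\gamma,\qquad\kappa=\frac{2A}\ell,\qquad u_*=\frac{\ln(\Delta/k)}\kappa,$$
$$w(u)=e^{-\kappa\min(u_+,u_*)}\,\frac{h((u-u_*)_+)}{h(0)}.$$
Item $j$ has *depth* $u_j=(\tau-c_j)/\theta$. Give it weight $w(u_j)$ if $u_j\le u_*+v(3L)$, and weight $0$ otherwise. Draw $400k$ items independently in proportion to their weights.

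All weights are at most $1$. On the dataset and on each neighbor, the top $2k$ items have weight $1$. Note also that $h(0)\ge\max(4,\ell^2)$.

**Privacy.** Fix two neighbors and a value $\tau$ possible under either. Let $I$ be the set of at most $\Delta$ items whose counts differ. For the analysis, give every $j\in I$ weight $w(u_j)$ regardless of its depth. This adds weight at most $ke^{-3L}/\ell^2$. It therefore changes the distribution of all the draws, in total variation, by at most
$$200ke^{-3L}/\ell^2\le200k\eta e^{-3L}\le\delta/100.$$

The two modified weight vectors have the same support and agree outside $I$. Depths in $I$ differ by $1/\theta\le\gamma$. So $\theta$ times the absolute log-ratio of the two weights is at most $\kappa$ if $u_j\le u_*$, and at most $\max(\kappa,g(u_j-u_*))$ otherwise. The first case uses that $\ln h$ is $(2/\ell)$-Lipschitz on $[0,\gamma]$.

By Lemma 4.2, the expected hyperbolic cosine in Lemma 4.1 is at most
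$$\cosh\kappa+\frac\Delta{2k}\cdot\frac k\Delta\cdot\frac{30e^A}{\ell^2}=\cosh\kappa+\frac{15e^A}{\ell^2}\le e^{45\eta}.$$
To check the last step, bound the middle expression by $1+4\eta+41\eta$ when $\eta\le1$, and by $16e^{2\eta}$ when $\eta\ge1$.

The moment of all $400k$ draws is thus at most $e^{400k\cdot90\eta}=e^{\gamma L}$. Hence the modified draws are $((1-\gamma)\varepsilon,e^{-3}\delta)$-close, and the actual draws are $((1-\gamma)\varepsilon,\delta/4)$-close. Composing with the release of $\tau$ proves privacy.

**Accuracy.** Let $F=\min(D,3L)$, and call an item *good* if its depth is at most $u_*+v(F)$. The other items have total weight $0$ if $F=3L$, and at most $de^{-D}/4\le k/4$ otherwise.

While fewer than $k$ good items have been drawn, those already drawn have total probability at most $1/2$. Each draw then finds a new good item with probability at least $1/4$. Finding $k$ good items takes at most $4k$ draws in expectation, so $400k$ draws suffice with probability $0.99$.

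We may therefore take $\beta=2\rho+1+\theta(u_*+v(F))$. The definitions give
$$\varepsilon\rho\le C_\gamma L,\qquad\varepsilon\theta u_*\le C_\gamma\sqrt{k\sigma}\,\ln\frac\Delta k,\qquad\varepsilon\theta\ell\le C_\gamma(L+\sqrt{k\sigma}),\qquad\frac FA\le C_\gamma x.$$
Since $1\le x\le L$, the remaining term $\varepsilon\theta a^{-1}\ln(1+F/A)$ is at most $\frac{1+\gamma}{(1-\gamma)^2}L\ln x+C_\gamma L$. ∎

### 4.4 Overall Guarantee

**Theorem 4.6.** *Let $d\ge2$, $1\le k,\Delta\le d$, $0<\varepsilon\le1$, and $0\le\delta\le\varepsilon^2/10^4$.*

1. *For $\ell_\infty$ error and signed maximum error, $\alpha^*=\Theta(\Phi/\varepsilon)$. The same holds for $k$-relative error if $k\le d/2$.*
2. *If $k\le\Delta$ and $x\ge1$, then for $\ell_\infty$ error and signed maximum error, and for every $\gamma\in(0,1)$,*
$$(1-\gamma)\ln\frac\varepsilon\delta\,\ln x-C_\gamma L\;\le\;\varepsilon\alpha^*\;\le\;(1+\gamma)L\ln x+C_\gamma\Big(L+\sqrt{k\sigma}\,\ln\frac{e\Delta}k\Big).$$

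*Proof.* **Upper bounds.** It suffices to bound $\ell_\infty$ error. Note that $x<1$ exactly when $L>rD$, and in that case $L\ln(1+x)\ge rD\ln2$. There are four cases.

- If $k\ge\Delta$, add the noise of Lemma 4.3(1) to all counts and sort.
- If $k\le\Delta$ and $d<2k$, do the same with noise for $d$ changes. The error is $O(\sqrt{k\sigma}/\varepsilon)$.
- If $k\le\Delta$, $d\ge2k$, and $x\ge1$, combine Lemmas 4.5 and 4.4 with $\varepsilon_2=\gamma\varepsilon/2$. Taking $\gamma=1/2$ gives part 1, since here $L=O(\Phi)$. Rescaling $\gamma$ gives part 2.
- If $k\le\Delta$ and $x<1$, choose a $k$-set $B$ by the $(\varepsilon/2)$-DP exponential mechanism with utility $-\max_i(c_{(i)}-c^B_{(i)})$, where $c^B_{(i)}$ is the $i$-th largest count in $B$. This is Joint's utility for the correctly ordered set, and it has sensitivity $1$. Since $\ln\binom dk\le kD$, the loss is $O(kD/\varepsilon)$ with probability $0.995$. Then sort $B$ using $(\varepsilon/2,0)$-noise in $\mathbb R^k$, which adds $O(k/\varepsilon)$ with probability $0.995$.

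**Lower bounds.** For the first two errors, apply Lemma 3.1 and Proposition 3.5.

For $k$-relative error, set aside $k-1$ items. Give $k-q$ of them a count above $\alpha^*$ and the rest count $0$. If $q$ of the other $d'=d-k+1$ counts exceed $\alpha^*$, then an accurate output has only positive counts, so at least $q$ of its items lie among those $d'$. This yields an $\alpha^*$-sound $q$-selector on $d'>d/2$ items. Replacing $(d,\Delta)$ by $(d',\min(\Delta,d'))$ leaves $r$ unchanged and changes $\Phi$ by at most a constant factor. ∎

## 5 Looking Beyond the Counts

Lemma 3.1 pads a dataset with every possible user. A small dataset cannot contain that many different users, and a mechanism can exploit this.

**Theorem 5.1.** *Let $k\le\Delta$ and $\delta>0$. There is an $(\varepsilon,\delta)$-DP mechanism that, on every dataset with $n\ge1$ users, with probability at least $0.99$ has $\ell_\infty$ error*
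$$O\left(\frac{\ln(nd/\delta)+k\ln^2(\Delta L/\varepsilon)}\varepsilon\right).$$

The mechanism looks for a set $C$ of items and a number $j$ such that $C$ contains $2k$ high-count items, no more than $j$ of which belong to any one user. Selecting from $C$ then costs about $j\ln|C|$ per item. If the high-count items rarely occur together, $j$ can be small. If they often occur together, their co-occurrences reveal a small $C$.

### 5.1 Finding Containers

For each $1\le t<k$ and each set of $t$ items, add independent bounded noise to the number of users holding the whole set. Use parameters $(\varepsilon/10,\delta/8)$, each divided by $(2\Delta)^t$. Call the set *heavy* if the result exceeds the bound on its noise, and release the family $\mathcal H_t$ of heavy $t$-sets.

A user holds at most $\Delta^t$ sets of size $t$, so the entire release is $(\varepsilon/10,\delta/8)$-DP. Every heavy set is held by some user, so $|\mathcal H_t|\le n\Delta^t$. For a suitable integer $R=O(\Delta^2L/\varepsilon)$, every $t$-set that is not heavy is held by at most $R^t$ users.

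Let $m_t(U)$ be the number of members of $\mathcal H_t$ that contain $U$. When $|U|<t$ and $m_t(U)>0$, define the *$t$-container*
$$C_t(U)=\big\{i\notin U:\ m_t(U\cup\{i\})\ge|\mathcal H_t|^{-2/t}\,m_t(U)\big\}.$$
Since $\sum_{i\notin U}m_t(U\cup\{i\})\le t\,m_t(U)$, a $t$-container has at most $t\Delta^2n^{2/t}$ items.

Let $\mathcal P$ consist of the pair $([d],2)$ and all pairs $(C,4t)$ in which $C$ is a $t$-container with at least $2k$ items. This family is determined by the release. It has at most $1+kn(2\Delta)^k$ members, so for every $(C,j)\in\mathcal P$,
$$\ln|\mathcal P|+j\ln|C|=O\big(\ln(nd)+k\ln(2\Delta)\big).\tag{4}$$
Finally, set $\mu=1/(256k^2)$ and $N=16k^2R\Delta\,\mu^{-\lceil\log_2k\rceil}$.

**Lemma 5.2.** *For every set $Y_0$ of $N$ items, there are $(C,j)\in\mathcal P$ and $S\subseteq Y_0\cap C$ such that $|S|=2k$ and no user holds more than $j$ items of $S$.*

*Proof.* We maintain a pair $(C,2t)\in\mathcal P$ and a set $Y\subseteq Y_0\cap C$. Start with $t=1$, $C=[d]$, and $Y=Y_0$. While $t<k$ and some $t$-container $C'$ contains more than $\mu|Y|$ items of $Y$, replace $(C,Y,t)$ by $(C',Y\cap C',2t)$. There are at most $\lceil\log_2k\rceil$ replacements, so $|Y|\ge16k^2R\Delta$ throughout.

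If the process ends with $t\ge k$, any $2k$ items of $Y$ will do. Otherwise every $t$-container has at most $\mu|Y|$ items of $Y$. Draw $2k$ items independently and uniformly from $Y$, and consider three bad events.

First, two draws coincide with probability at most $2k^2/|Y|\le1/8$.

Second, some $t$ draws may form a heavy set. As its items are added in order, $m_t$ decreases from $|\mathcal H_t|$ to $1$. At most $t/2$ of these steps can divide it by more than $|\mathcal H_t|^{2/t}$. So at least $t/2$ of the items lie in the container of their predecessors. Each such event has conditional probability at most $\mu$. A union bound gives probability at most $(2k)^t2^t\mu^{t/2}=4^{-t}$.

Third, one user may hold $2t$ draws whose first $t$ form a $t$-set that is not heavy. At most $R^t$ users hold that set. This event therefore has probability at most $(2k)^{2t}R^t(\Delta/|Y|)^t\le4^{-t}$.

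With positive probability none of the three events occurs, and the draws then form the required set. ∎

### 5.2 Overall Algorithm

We use the following result of Cohen et al. [CLNSS23, Theorem 7]. For $K\ge1$ and $\varepsilon',\delta',\beta'\in(0,1)$, there is an $(\varepsilon',\delta')$-DP algorithm for selecting among sensitivity-$1$ scores with this guarantee. If the best score exceeds the $(K+1)$-st best by at least $(10/\varepsilon')\log(K/(\delta'\beta'))$, then with probability at least $1-\beta'$ the selected score is within $O(\log(K/(\delta'\beta'))/\varepsilon')$ of the best.

*Proof of Theorem 5.1.* Let $Q=(\ln(nd/\delta)+k\ln N)/\varepsilon$. Since $\ln N=O(\ln^2(\Delta L/\varepsilon))$, it suffices to obtain error $O(Q)$. If $d\le N$, Theorem 4.6 with $\delta=0$ does so. Assume $d>N$.

For a set $S$, let $c_i^{S,j}$ be the number of users who hold $i$ and hold at most $j$ items of $S$. Run the following steps, each with privacy parameters at most $(\varepsilon/10,\delta/8)$.

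1. Use the algorithm of Cohen et al., with $K=\binom N{2k}$ and $\beta'=1/400$, to select a $2k$-set $B_1$ under the score $\min_{i\in B_1}c_i$.
2. Release the heavy sets and form $\mathcal P$.
3. Release an estimate $\tau$ of $c_{(2k)}$ using bounded noise.
4. Select $(C,j)\in\mathcal P$ by the exponential mechanism with utility $\max_{S\subseteq C,\,|S|=2k}\min_{i\in S}c_i^{S,j}$. This utility has sensitivity $1$.
5. Select a $2k$-set $B_2\subseteq C$ by the exponential mechanism with utility $\sum_{i\in B_2}\min(\tau,c_i^{B_2,j})$. A user changes at most $j$ of these terms, so this utility has sensitivity $j$.

Together the steps are $(\varepsilon/2,\delta/2)$-DP. We claim that $B_1\cup B_2$ is an $O(Q)$-reserve with probability at least $0.99$. Allow each of the three selections failure probability $1/400$.

In step 1, the best score is $c_{(2k)}$ and the $(K+1)$-st best is at most $c_{(N)}$. If the gap condition holds, $B_1$ is an $O(Q)$-reserve.

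Otherwise $c_{(N)}\ge c_{(2k)}-O(Q)$. Apply Lemma 5.2 to the top $N$ items. For the resulting $S$ and $j$ we have $c_i^{S,j}=c_i$, so some pair in step 4 has utility at least $c_{(N)}$. By (4), the selected pair has utility at least $\tau-O(Q)$.

The optimum in step 5 is therefore at least $2k(\tau-O(Q))$. That step loses $O(jk\ln|C|/\varepsilon)=O(kQ)$, again by (4). Each of the $2k$ terms in its utility is at most $\tau$, so at least $k$ of them are at least $\tau-O(Q)$. Since $c_i\ge c_i^{B_2,j}$, the set $B_2$ is an $O(Q)$-reserve.

Lemma 4.4 with $\varepsilon_2=\varepsilon/2$ completes the proof. ∎

**Corollary 5.3.** *Let $\varepsilon=1$, $\Delta=k$, $L\ge k\ln^2k$, and $d=\lfloor\delta^{-1/2}\rfloor$, with $k\to\infty$. Require signed maximum error, or $\ell_\infty$ error, at most $\alpha$ with probability $0.99$ on every dataset with at most $1/\delta$ users. Every count-based $(\varepsilon,\delta)$-DP mechanism needs $\alpha\ge(1-o(1))L\ln k$. Some $(\varepsilon,\delta)$-DP mechanism achieves $\alpha=O(L)$.*

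*Proof.* Every count vector with entries at most $L^2$ is realized by at most $dL^2\le1/\delta$ single-item users. For large $k$ we have $\sigma=k$ and $D\ge L/3$, so $x\ge k/3$. Proposition 3.5(2) gives the lower bound. Theorem 5.1 gives the upper bound, because $k\ln^2(kL)=O(L)$. ∎

## 6 Conclusion

For $\varepsilon\le1$ and $\delta\le\varepsilon^2/10^4$, we determined the worst-case error of private top-$k$ up to constants for every contribution bound. Item counts suffice to attain it when the number of users is unrestricted, but they need not suffice when that number is at most $1/\delta$. We have not determined the optimal error as a function of the number of users. We also do not know whether the guarantee of Theorem 5.1 can be attained in polynomial time.

## A Remaining Lower Bound Proofs (Lemma 3.4 and Proposition 3.5)

*Proof of Lemma 3.4.* We choose $t\in[1,L/4]$ and $p\in[1/10,1)$ below. Let
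$$m=\lfloor t/\varepsilon\rfloor,\qquad T=\left\lfloor\frac{\ln(\Delta/(4q))}{\ln(1/p)}\right\rfloor\ge1.$$
Draw independent fair bits $y_j$ and independent geometric variables $G_j$ with $\Pr[G_j\ge i]=p^i$. For $j\le\Delta$, set $c^0_j=mG_j$ and $c^1_j=m(G_j+y_j)$. All other counts are $0$. The vectors $c^0$ and $c^1$ differ by at most $m$ users.

The number of $j\le\Delta$ with $G_j\ge T$ is binomial with mean at least $4q$. It is at least $q$ with probability at least $0.98$. For $q=1$ the failure probability is at most $e^{-4}$, and for $q\ge1000$ we use Chebyshev's inequality.

Suppose $\alpha<mT$. Then with probability at least $0.97$, the output $S$ on input $c^1$ has only positive counts. Conditioned on any such pair $(c^1,S)$, the bits $(y_j)_{j\in S}$ are independent and equal $1$ with probability $1/(1+p)$. On input $c^0$, the output is independent of $y$, so these bits are fair. We apply (1) for each fixed $(G,y)$ and then average.

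If $q=1$, take $t=1$ and $p=1/10$. The selected bit is $0$ with probability $1/2$ under $c^0$, and with probability at most $0.03+1/11$ under $c^1$. This contradicts (1), since $e(0.03+1/11)+0.005<1/2$.

If $q\ge1000$, take $t=\min(L/4,q/1000)$, $\xi=10\sqrt{t/q}\le1/3$, and $p=1-\xi$. Then $1/(1+p)\ge1/2+\xi/4$. Consider the event $\sum_{j\in S}y_j\ge q(1/2+\xi/8)$. By Hoeffding's inequality, it has probability at most $e^{-q\xi^2/32}\le e^{-3t}$ under $c^0$, and at least $0.97(1-e^{-3})>0.9$ under $c^1$. This contradicts (1), since $e^{-2t}+0.005<0.9$.

Thus $\alpha\ge mT\ge t\ln(\Delta/(4q))/(4\varepsilon\ln(1/p))$. This is the claimed bound, using $\ln(1/p)\le2\xi$ in the second case. ∎

*Proof of Proposition 3.5.* **First term of $\Phi$.** If $r\ge40000$, apply Lemma 3.4 with $q=\lfloor r/40\rfloor$. If $r<40000$ and $\Delta\ge40$, apply it with $q=1$.

If $\Delta<40$, we only need $\alpha=\Omega(1/\varepsilon)$. Let $m=\lfloor1/\varepsilon\rfloor$. If $\alpha<m$, a sound $1$-selector identifies the nonzero entry of both $(m,0,0,\dots)$ and $(0,m,0,\dots)$ with probability $0.99$. This contradicts (1) with $t=2$.

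**Second term of $\Phi$.** We have $L\ln(1+x)\le\min(\sigma D,L^2)$. If $D<200$ or $L<200$, the second term is therefore at most a constant times the first. Assume $D,L\ge200$, and set
$$\gamma=1,\qquad q=\Big\lceil\frac\sigma{200}\Big\rceil,\qquad\Lambda=\min\Big(\frac L{10},\frac{qD}8\Big),$$
$$V=\min\Big(\max(2,q),\frac{qD}{4\Lambda}\Big),\qquad J=\lfloor\log_2V\rfloor.$$
Then $q\le\min(r,L/100)$, $\Lambda\ge10q$, and $V\ge2$. In Lemma 3.3, condition (a) holds because $\ln(\varepsilon/\delta)\ge L/2$. Condition (b) holds by the choice of $V$. Condition (c) holds because $2^{J+1}\Lambda\le qD/2$ and $\ln(d/(8q))\ge D/2$. Hence $\varepsilon\alpha\ge J\Lambda/2$.

If $\Lambda=qD/8$, this is $\Omega(\sigma D)$. Otherwise $\Lambda=L/10$ and $V\ge\max(2,x/200)$, so it is $\Omega(L\ln(1+x))$. Either bound suffices.

**Part 2.** We may assume that $x$ exceeds a large constant depending on $\gamma$, since the claim is otherwise trivial. Recall that $\sigma\ge x$. Set
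$$q=\Big\lfloor\frac{\gamma^2\sigma}{40}\Big\rfloor,\qquad\Lambda=\frac{\gamma\ln(\varepsilon/\delta)}{1+4\gamma},\qquad V=\gamma^2q\min\Big(1,\frac DL\Big),\qquad J=\Big\lfloor\frac{\ln V}{\ln(1+\gamma)}\Big\rfloor.$$
Then $\Lambda\ge\gamma L/10$, so $4q\le\gamma\Lambda$. Also $V\ge\gamma^4x/80\ge2$, so $J\ge1$ and $J\ge(\ln x-C_\gamma)/\gamma$.

Conditions (a) and (b) are immediate. Condition (c) follows from $(1+\gamma)\Lambda\le L$ and $\ln(d/(8q))\ge\ln(5d/r)\ge D$. Lemma 3.3 gives
$$\varepsilon\alpha\ge(1-\gamma)\Lambda J\ge\frac{1-\gamma}{1+4\gamma}\ln\frac\varepsilon\delta\,(\ln x-C_\gamma),$$
and it uses only counts at most $\Lambda q/\varepsilon\le L^2/\varepsilon$. Replacing $\gamma$ by $\gamma/5$ finishes the proof. ∎

## B Proofs of the Noise Guarantees (Lemmas 4.2 and 4.3)

*Proof of Lemma 4.2.* By symmetry, assume $u\ge0$. If $u\le\ell-1$, then $h(u)\le4(\ell-u)^2$ and $g(u)\le2/(\ell-u)\le2$. Since $\cosh g-1\le g^2$ for $0\le g\le2$, the product is at most $16$.

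Otherwise put $z=(u-\ell)_+$ and $\omega=(1-\gamma)e^\gamma<1$. Then $h(u)\le4\exp(A-Ae^{az})$ and $g(u)\le2+\omega Ae^{az}$. Therefore
$$h(u)e^{g(u)}\le4e^{2+A}\exp\big(-(1-\omega)Ae^{az}\big)\le30e^{A-(1-\omega)az}.$$
This proves the claim with $c_\gamma=(1-\omega)a$. ∎

*Proof of Lemma 4.3.* For part 1, we first construct $(\varepsilon/2,\delta_0)$-noise with a law $\nu_0$ that satisfies
$$\nu_0(\|Z\|_\infty\le\rho)\ge e^{-b},\qquad\delta_0e^b\le\delta,\qquad\varepsilon\rho+b=O(\Phi).\tag{5}$$

**Case $x<1$.** Use independent Laplace noise of scale $2\Delta/\varepsilon$, with $\delta_0=0$ and $\rho=2\Delta D/\varepsilon$. Each coordinate exceeds $\rho$ in absolute value with probability $\Delta/(ed)$. So (5) holds with $b=\Delta$.

**Case $x\ge1$.** Here $L=O(\Phi)$. Use $h$ with $\gamma=1/2$ and $\eta=L/\Delta$, so that $\ell^2=\Delta/\sigma$ and $A=L/\sigma$. Let $U$ have density proportional to $h$. Since $\int h\ge2\ell^3/3$, Lemma 4.2 gives
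$$\mathbb E\cosh g(U)\le1+O(e^A/\ell^2)\le e^{O(\eta)}.$$
Take independent coordinates distributed as $\theta U$, where $\theta=CL/\varepsilon$ for a large absolute constant $C$. By Lemma 4.1, shifting $\Delta$ coordinates has moment $e^{O(L)}$. This is therefore $(\varepsilon/2,e^{-5L})$-noise.

Beyond $\ell$, the slope of $-\ln h$ is at least $1/2$. Hence
$$\Pr[|U|>v(F)]\le6e^{-F}/\ell^3\le6e^{-F}\sigma/\Delta.\tag{6}$$
Obtain $\nu_0$ by conditioning each coordinate on $|U|\le v(6L)$. By (6), this changes the joint law of any $\Delta$ coordinates by at most $e^{-5L}$ in total variation. The unshifted coordinates are independent of the shifted ones, so we may take $\delta_0=e^{-4L}$.

Let $F=\min(D+2,6L)$ and $\rho=\theta v(F)$. If $F=6L$, then $\|Z\|_\infty\le\rho$ always. Otherwise, by (6), each coordinate violates this bound with probability at most $6e^{-3}\sigma/d$. In both cases we may take $b=L$. Finally, $F/A\le6x$ and $L\ell\le L+\sqrt{\Delta\sigma}$, so $\varepsilon\rho=O(\Phi)$. This proves (5).

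**Reweighting.** Let $f(Z)=\exp(-\frac\varepsilon2(\|Z\|_\infty-\rho)_+)$, and let $\nu$ be proportional to $f\nu_0$. This law is exchangeable, and its normalizing constant is at least $e^{-b}$. For an allowed shift $z$ and an event $E$, with expectations under $\nu_0$,
$$\mathbb E[1_E(Z)f(Z)]\le e^{\varepsilon/2}\,\mathbb E[1_E(Z+z)f(Z+z)]+\delta_0\le e^\varepsilon\,\mathbb E[1_E(Z+z)f(Z)]+\delta_0.$$
Normalizing, and applying the same bound to $-z$, shows that $\nu$ is $(\varepsilon,\delta)$-noise. If $\|Z\|_\infty>\rho+2(b+t)/\varepsilon$, then $f(Z)\le e^{-b-t}$. This event thus has $\nu$-probability at most $e^{-t}$, which proves part 1.

**Part 2.** Apply part 1 with $d=\Delta=K$, privacy parameters $(\varepsilon,\delta/8)$, and $t=\ln(8/\delta)$. Here $D=1$, so $\Phi=O(\sqrt{K\min(K,L)})$. Condition on the resulting bound for $\|Z\|_\infty$. This preserves exchangeability and changes the law by at most $\delta/8$ in total variation. The final additive privacy parameter is at most $(2+e)\delta/8\le\delta$. ∎
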